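# Shifted Comparators: Minimizing the Duality Gap Without Self-Bounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A min-max game can be turned into a minimization problem by descending its duality gap. Grnarova et al. (2021) proved that AdaGrad solves this problem at the rate $O(LD^2/T)$ when the sampled gaps are convex, $L$-smooth and realizable. The existing proofs that we know introduce an inequality for squared gradient norms and then eliminate these norms from a regret bound. We give a proof that needs neither step. It compares the iterates with shifted copies of the solution, chosen so that the regret bound cancels. The argument is self-contained, uses smoothness once, and yields the bound $9LD^2/(8T)$.

## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) are trained by solving a game of the form

$$\min_{u\in U}\max_{v\in V} M(u,v).$$

Gradient descent-ascent may cycle on such games. Grnarova et al. (2021) therefore let both players minimize one objective, the duality gap. Their main theoretical result, Lemma 1 of their paper, states that AdaGrad then converges at the rate $O(LD^2/T)$ under realizability, without knowing the smoothness constant $L$. Here $D$ is the diameter of $U\times V$ and $T$ is the number of samples.

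Their proof starts from a cited regret bound, which involves the gradient norms along the trajectory. Removing these norms takes three further steps: (i) a self-bounding lemma that controls gradients by function values, (ii) Jensen's inequality for the square root, and (iii) solving an inequality with the error on both sides. The shortest proof we know, by Gao et al. (2026), avoids (ii). It replaces (i) by a cocoercivity inequality and (iii) by the maximization of a quadratic.

In this work, we never estimate the gradient norms. Intuitively, the regret bound says that AdaGrad does at least as well as an opponent who may leave the solution $x^*$ in each round, with a total squared displacement of $\frac94D^2$. Under realizability, a displacement of length $r$ costs at most $\frac L2r^2$. The opponent thus loses at most $\frac98LD^2$ over the whole run, and so does AdaGrad.

Our contributions are as follows:

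- We prove the $O(LD^2/T)$ rate for the same algorithm and assumptions, with no auxiliary lemma and no cited regret bound. The whole proof is Appendix A.
- We show that changing one inequality in this proof covers approximate realizability and non-smooth gaps.

## 2 The Duality Gap Objective

We first fix the setting, which is that of Grnarova et al. (2021). The players choose $u\in U$ and $v\in V$, where $U$ and $V$ are compact and convex. We write $x=(u,v)$ and $X=U\times V\subset\mathbb R^d$, and denote the Euclidean diameter of $X$ by $D>0$.

**Definition 1 (Duality Gap).** The duality gap of a game $M$ at $x=(u,v)$ is

$$\mathrm{DG}(x):=\max_{v'\in V}M(u,v')-\min_{u'\in U}M(u',v).$$

### 2.1 Properties of the objective

The gap is non-negative on $X$ and vanishes there exactly at the pure equilibria. In a stochastic game $M(u,v)=\mathbf E_{z\sim\mathcal P}M(u,v;z)$, each sample has its own gap $\mathrm{DG}(\cdot\,;z)$, and the problem to be solved is

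$$\min_{x\in X}\big[F(x):=\mathbf E_{z\sim\mathcal P}\,\mathrm{DG}(x;z)\big].$$

We take these expectations to be finite. A maximum of expectations is at most the expected maximum, so $\mathrm{DG}\le F$.

### 2.2 Theoretical guarantees

**Realizability.** The fast rate comes from a solution that is shared by all samples.

**Assumption 1 (Realizability).** Some $x^*\in X$ satisfies $\nabla\mathrm{DG}(x^*;z)=0$ for every $z\in\operatorname{supp}(\mathcal P)$.

**Fast convergence of AdaGrad.** Fix $x_1\in X$ and draw $z_1,z_2,\dots$ independently from $\mathcal P$. The update is

$$x_{t+1}=\Pi_X\Big(x_t-\frac{D}{S_t}\,g_t\Big),\qquad g_t=\nabla\mathrm{DG}(x_t;z_t),\qquad S_t=\Big(\sum_{\tau=1}^t\|g_\tau\|^2\Big)^{1/2},\tag{1}$$

where $\Pi_X$ is the Euclidean projection. We set $S_0=0$, and $x_{t+1}=x_t$ as long as $S_t=0$. The output is $\bar x_T=\frac1T\sum_{t=1}^Tx_t$. A function is called $L$-smooth, for $L>0$, if its gradient is $L$-Lipschitz in the Euclidean norm.

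**Lemma 1.** *Let $\mathrm{DG}(\cdot\,;z)$ be convex and $L$-smooth on $\mathbb R^d$ for every $z\in\operatorname{supp}(\mathcal P)$, and let Assumption 1 hold. Then for every $T\ge1$ the update (1) satisfies*

$$\mathbf E\big[F(\bar x_T)-F(x^*)\big]\le\frac{9LD^2}{8T}.$$

This is the result of Grnarova et al. (2021), who obtain the constant $4$. We prove it in Appendix A. If $x^*$ is an equilibrium of every sampled game, then $F(x^*)=0$. The expected duality gap of $\bar x_T$ in the original game is then also at most $9LD^2/(8T)$.

**Remark.** Lemma 1 takes the hypotheses on all of $\mathbb R^d$, which is how the original proof uses them. The original definition of smoothness mentions only points of $X$, and Appendix C treats that weaker hypothesis separately. A footnote in the original also measures distances by $\|u-u'\|+\|v-v'\|$, which changes $L$ by a factor of at most $\sqrt2$.

## 3 Related work

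The step sizes in (1) are the scalar form of AdaGrad (Streeter and McMahan, 2010; Duchi et al., 2011). Their regret bound combines the telescoping argument of Zinkevich (2003) with a square-root estimate from Auer et al. (2002); see Ou and Wang (2026) for a recent account. Step 1 of our proof is this classical computation, written as a single recursion.

Levy et al. (2018) showed that AdaGrad adapts to smoothness. Its fast rate under realizability also follows from the small-loss bounds of Orabona (2019), and Vaswani et al. (2020) treat matrix step sizes. These proofs rest on the self-bounding inequality $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$, in the manner of Srebro et al. (2010), and end by solving an implicit inequality for the regret.

The closest analysis is that of Gao et al. (2026). At a stationary point $x^*$, their argument starts from

$$f(x)-f(x^*)\le\langle\nabla f(x),x-x^*\rangle-\frac1{2L}\|\nabla f(x)\|^2,$$

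inserts the regret bound, and maximizes over $S_T$. For the step sizes (1) their general theorem already gives $9/8$, so we claim neither the rate nor the constant as new. The displayed inequality is itself proved by testing $f$ at a point shifted by $\nabla f(x)/L$ (see Nesterov, 2004; Goujaud et al., 2022). Our shift depends on the run and not on $L$. It cancels the regret bound exactly, which makes both this inequality and the maximization unnecessary.

The idea of shifting the minimizer along a gradient comes from the hyperplane-distance analysis of normalized subgradient descent (Shor, 1985; Nesterov, 2004). Grimmer (2019) used it to obtain deterministic rates from any upper growth bound, and noted that normalization obstructs its use with stochastic gradients. These works apply the idea to one iterate at a time. We apply it once to the whole trajectory, viewed as a point of $(\mathbb R^d)^T$, where $S_T$ is the norm of the gradient of the total loss. We have not found this step in earlier analyses of AdaGrad.

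## 4 Conclusion

The fast rate for duality gap minimization follows from one telescoping sum and one choice of comparators. The comparison does not involve smoothness, which serves only to bound the comparators' losses. Like the original result, ours assumes convexity and exact gradients of the sampled gaps. It would be interesting to see whether the comparators can also absorb the error of approximate best responses.

## References

- P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *J. Comput. Syst. Sci.*, 64(1), 2002.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.
- W. Gao, C. He, and M. Udell. Small gradient norm regret for online convex optimization. arXiv:2601.13519, 2026.
- I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
- B. Goujaud, A. Taylor, and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.
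- B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM J. Optim.*, 29(2), 2019.
- P. Grnarova, Y. Kilcher, K. Y. Levy, A. Lucchi, and T. Hofmann. Generative minimization networks: Training GANs without competition. arXiv:2103.12685, 2021.
- K. Y. Levy, A. Yurtsever, and V. Cevher. Online adaptive methods, universality and acceleration. *NeurIPS*, 2018.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
- F. Orabona. Normalized gradients for all. arXiv:2308.05621, 2023.
- W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
- P. Pérez-Aros and E. Vilches. An enhanced Baillon-Haddad theorem for convex functions on convex sets. arXiv:1904.04885, 2019.
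- N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.
- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
- S. Vaswani, I. Laradji, F. Kunstner, S. Y. Meng, M. Schmidt, and S. Lacoste-Julien. Adaptive gradient methods converge faster with over-parameterization (but you should do a line-search). arXiv:2006.06835, 2020.
- D. Wachsmuth and G. Wachsmuth. A simple proof of the Baillon-Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Proof of Lemma 1

Choose coordinates with $x^*=0$, so that $\|x_t\|\le D$, and write $f_t:=\mathrm{DG}(\cdot\,;z_t)-\mathrm{DG}(0;z_t)$. Sums over $t$ run from $1$ to $T$.

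**Lemma 1 (Restated).** *If every $\mathrm{DG}(\cdot\,;z)$ is convex and $L$-smooth on $\mathbb R^d$ with $\nabla\mathrm{DG}(0;z)=0$, then $\mathbf E[F(\bar x_T)-F(0)]\le 9LD^2/(8T)$.*

*Proof.* **Step 1.** Suppose $S_t>0$. Since $0\in X$, projecting onto $X$ does not increase the norm, so $\|x_{t+1}\|^2\le\|x_t-Dg_t/S_t\|^2$. Expanding the square and multiplying by $S_t$ gives

$$
\begin{aligned}
2D\langle g_t,x_t\rangle+S_t\|x_{t+1}\|^2
&\le S_t\|x_t\|^2+D^2\|g_t\|^2/S_t\\
&\le S_{t-1}\|x_t\|^2+3D^2(S_t-S_{t-1}).
\end{aligned}
$$

The second line uses $\|x_t\|\le D$ and $\|g_t\|^2=S_t^2-S_{t-1}^2\le2S_t(S_t-S_{t-1})$. If $S_t=0$, the first and last expressions both vanish. The sum over $t$ telescopes and leaves

$$\sum_t\langle g_t,x_t\rangle\le\tfrac32DS_T.\tag{2}$$

**Step 2.** Put $y_t:=\frac{3D}{2S_T}\,g_t$, or $y_t:=0$ if $S_T=0$. Then $\sum_t\langle g_t,y_t\rangle=\frac32DS_T$ and $\sum_t\|y_t\|^2\le\frac94D^2$. By convexity and (2),

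$$\sum_t\big(f_t(x_t)-f_t(y_t)\big)\le\sum_t\langle g_t,x_t-y_t\rangle\le0.\tag{3}$$

Smoothness and $\nabla f_t(0)=0$ give $f_t(y)=\int_0^1\langle\nabla f_t(sy),y\rangle\,ds\le\frac L2\|y\|^2$. Hence, for every sequence of samples,

$$\sum_tf_t(x_t)\le\sum_tf_t(y_t)\le\frac L2\sum_t\|y_t\|^2\le\frac98LD^2.\tag{4}$$

Finally, $F$ is convex and $z_t$ is independent of $x_t$, so

$$\mathbf E[F(\bar x_T)-F(0)]\le\frac1T\sum_t\mathbf E[F(x_t)-F(0)]=\frac1T\,\mathbf E\sum_tf_t(x_t).\tag{5}$$

By (4), this is at most $9LD^2/(8T)$. ∎

The points $y_t$ depend on future samples, but they have disappeared from the bound before any expectation is taken. The remaining appendices are extensions and are not needed for Lemma 1.

## B Approximate Realizability

Inequality (3) uses neither smoothness nor realizability, and it holds with subgradients in place of gradients. We can therefore replace the quadratic bound by a general growth condition of the kind studied by Grimmer (2019) and Goujaud et al. (2022).

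**Lemma 2.** *Let $x^*\in X$, and let $h:[0,\infty)\to[0,\infty)$ be concave and non-decreasing. Suppose that every $\mathrm{DG}(\cdot\,;z)$ is convex on $\mathbb R^d$ and that*

$$\mathrm{DG}(y;z)-\mathrm{DG}(x^*;z)\le h(\|y-x^*\|^2)\qquad\text{whenever }\|y-x^*\|\le\tfrac32D.$$

*Then the update (1), run with measurably chosen subgradients, satisfies $\mathbf E[F(\bar x_T)-F(x^*)]\le h\big(9D^2/(4T)\big)$.*

*Proof.* In the notation of Appendix A, inequality (3) and the properties of $h$ give

$$\frac1T\sum_tf_t(x_t)\le\frac1T\sum_th(\|y_t\|^2)\le h\Big(\frac{9D^2}{4T}\Big).$$

Now apply (5). ∎

For example, suppose that the gaps are $L$-smooth and $\|\nabla\mathrm{DG}(x^*;z)\|\le\sigma$. Taking $h(s)=\frac L2s+\sigma\sqrt s$ gives the bound $\frac{9LD^2}{8T}+\frac{3\sigma D}{2\sqrt T}$, which also follows from Gao et al. (2026). Under Assumption 1 with uniformly $\nu$-Hölder gradients, a multiple of $s^{(1+\nu)/2}$ gives the rate $O(T^{-(1+\nu)/2})$, as in the deterministic analysis of Orabona (2023).

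## C Smoothness on the Decision Set Only

The comparators $y_t$ may lie outside $X$, as may the test points in the original proof. If the hypotheses hold only on $X$, we replace Step 2 by the usual cocoercivity argument, at the cost of a factor of two.

**Lemma 3.** *Suppose that $X$ has non-empty interior, that every $\mathrm{DG}(\cdot\,;z)$ is convex and $L$-smooth on $X$, and that Assumption 1 holds. Then $\mathbf E[F(\bar x_T)-F(x^*)]\le9LD^2/(4T)$.*

We use the following form of the Baillon–Haddad theorem, due to Pérez-Aros and Vilches (2019). It is proved in Appendix C.1.

**Lemma 4.** *If $f$ is convex and $L$-smooth on a convex set $X$ with non-empty interior, then for all $x,y\in X$,*

$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$

*Proof of Lemma 3.* Keep the notation of Appendix A, where (2) and (5) remain valid. Lemma 4 with $y=0$ and (2) give $S_T^2\le L\sum_t\langle g_t,x_t\rangle\le\frac32LDS_T$, so $S_T\le\frac32LD$. By convexity and (2), $\sum_tf_t(x_t)\le\sum_t\langle g_t,x_t\rangle\le\frac94LD^2$. Now apply (5). ∎

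**Remark.** If $X$ has empty interior, Lemma 3 applies with gradients taken in the affine hull of $X$. With ambient gradients, smoothness on $X$ alone does not suffice.

To see this, let $U=[0,1]\times\{0\}$, let $V$ be a single point, and let $M=\mathrm{DG}=(\epsilon a+b)^2/(2\epsilon)$ at $u=(a,b)$, where $\epsilon=1/(4\sqrt T)$. On $U$ the gradient is $(\epsilon a,a)$, so the hypotheses hold there with $x^*=0$, $L=\sqrt2$ and $D=1$. Starting from $a_1=1$, the sequence $a_t$ is non-increasing, so $S_t\ge\sqrt t\,a_t$ and $a_{t+1}\ge a_t-\epsilon/\sqrt t$. Hence $a_t\ge1-2\epsilon\sqrt T=\frac12$ for $t\le T$, and the error of $\bar x_T$ is at least $1/(32\sqrt T)$.

### C.1 Proof of Lemma 4

We prove the inequality for nearby points and then subdivide the segment, a device also used by Wachsmuth and Wachsmuth (2022).

*Proof.* By continuity, we may assume that $x$ and $y$ are interior points. Then for some $\rho>0$, every point within distance $\rho$ of the segment $[y,x]$ lies in $X$.

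Take $p,q$ on this segment with $\|q-p\|\le\rho$, and put $w=(\nabla f(q)-\nabla f(p))/L$. Since $\|w\|\le\rho$, we have $q-w\in X$. Convexity at $p$ and integration of the Lipschitz gradient from $q$ give

$$f(p)+\langle\nabla f(p),q-w-p\rangle\le f(q-w)\le f(q)-\langle\nabla f(q),w\rangle+\tfrac L2\|w\|^2.$$

Thus $\frac L2\|w\|^2\le f(q)-f(p)-\langle\nabla f(p),q-p\rangle$. Adding the same inequality with $p$ and $q$ exchanged yields $\|w\|^2\le\langle w,q-p\rangle$.

Now cut the segment from $y$ to $x$ into $n$ equal pieces of length at most $\rho$, with corresponding vectors $w_1,\dots,w_n$. By Cauchy–Schwarz,

$$\Big\|\sum_iw_i\Big\|^2\le n\sum_i\|w_i\|^2\le\Big\langle\sum_iw_i,\;x-y\Big\rangle.$$

Since $\sum_iw_i=(\nabla f(x)-\nabla f(y))/L$, the claim follows. ∎
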